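# Causal Discovery with Spare Latent Types: A Sharp Meek Conjecture for t-DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent types shrink the space of causal graphs, but a smaller space also offers fewer routes to the true graph. We ask how many spare types a search over type-consistent DAGs (t-DAGs) needs. Suppose that the true graph has $k\ge2$ types, and that the current graph has $h\ge2$ types and fits the distribution. We prove that covered edge reversals and edge deletions reach the truth within $h+k-2$ types, whatever the number of variables. The $k-2$ spare types can be necessary, even for a search over equivalence classes. Meek's conjecture therefore holds among t-DAGs for two true types and fails from three on, and a fitting local optimum that leaves $k-2$ types unused is correct up to Markov equivalence. Equivalent graphs need no spare type, which gives an exact identifiability criterion for latent types. From a graph that does not fit, the number of types needed can grow linearly with the number of variables, even for $k=2$.

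## 1 INTRODUCTION

Score-based causal discovery works because the true graph can be reached by local improvements. Meek [1997] conjectured, and Chickering [2002] proved, that any DAG that fits a faithful distribution can be turned into the true DAG by deleting edges and reversing covered edges, without ever losing the fit. The consistency of the main greedy algorithms rests on this theorem.

Brouillard et al. [2026] propose to search a much smaller space. Each variable has a latent type, the types are ordered, and edges go from earlier to later types. Their method, t-DiBS, fixes the number of types and learns the skeleton and the type assignment together. They characterize the graphs that a given number of types can represent. We ask instead: **how many types does it take to reach the true graph?**

The two numbers already differ on five variables. The graph $1\leftarrow2\leftarrow3\to4\to5$ has three types. So does the graph with edges $2\to1$, $2\to3$, $2\to4$, $4\to3$, $4\to5$, which fits the same distributions and has one surplus edge, $2\to4$. To delete that edge, we must first move $2$ or $4$ to the end of the triangle $\{2,3,4\}$. Its child then needs a fourth type.

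One might expect such overheads to accumulate in larger graphs. We show that they do not, and we determine the worst case exactly.

**Contributions:**

- We construct transformations that keep track of types (Section 4), and prove that $k-2$ spare types are sufficient and sometimes necessary (Section 5.1).
- We prove that equivalent graphs need no spare type, and characterize what the number of types alone identifies (Section 5.2).
- For the t-DiBS parametrization, we determine the overhead up to an additive constant and show that it is unbounded from a start that does not fit (Section 5.3).

## 2 BACKGROUND

**Markov equivalence and inclusion.** All DAGs are on a set $V$ of $d$ variables. We write $G\le H$ if every d-separation of $H$ holds in $G$. When $G$ is the true graph, we then say that $H$ *fits*. We write $G\equiv H$ if the graphs are in the same Markov equivalence class (MEC), that is, if they have the same skeleton and v-structures [Verma and Pearl, 1990]. We use two standard facts.

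- **(F1)** If $u,v$ are nonadjacent and $u$ is not a descendant of $v$, then $\mathrm{pa}(v)$ d-separates them. Hence any nonadjacent pair is d-separated by the parents of one of its members.
- **(F2)** If $G\le H$, every adjacency of $G$ is one of $H$. A triple that is unshielded in both graphs is a v-structure in both or in neither.

**Orderings.** For an ordering $\prec$ of $V$, let $G^\prec$ have the edge $u\to v$ when $u\prec v$ and the other predecessors of $v$ do not d-separate $u$ from $v$ in $G$.

- **(F3)** If $\prec$ is a topological ordering of $D$, then $G\le D$ if and only if $D$ contains $G^\prec$ [Verma and Pearl, 1988].
- **(F4)** Let $M_v$ be the moral graph of $G$ restricted to the smallest ancestral set containing $\{w:w\preceq v\}$. For $u\prec v$, the edge $u\to v$ is in $G^\prec$ if and only if $M_v$ has a path from $u$ to $v$ whose interior vertices all come after $v$.

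Fact (F4) is the moralization criterion of Lauritzen et al. [1990]. In particular, if the predecessors of $v$ form an ancestral set containing $\mathrm{pa}_G(v)$, then $v$ has the same parents in $G^\prec$ as in $G$.

**Chickering sequences.** An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing it gives an equivalent DAG [Chickering, 1995]. A *Chickering sequence* is a sequence of DAGs in which each step reverses a covered edge or deletes an edge. All graphs in a sequence that ends at $G$ fit. Chickering [2002] proved that a sequence from $H$ to $G$ exists whenever $G\le H$.

## 3 SETTING

### 3.1 TYPE BUDGETS

**Definition 1 (Typing).** A *typing* of $D$ with $K$ types is a map $T:V\to\{1,\dots,K\}$ with $T(u)<T(v)$ for every edge $u\to v$. Types may be unused. We write $\tau(D)$ for the least possible $K$.

Let $\mathrm{dep}_D(v)$ be the number of vertices on a longest directed path ending at $v$. This is the pointwise smallest typing, so $\tau(D)=\max_v\mathrm{dep}_D(v)$. The t-DAGs with $K$ types are exactly the DAGs with $\tau\le K$ [Brouillard et al., 2026, Proposition 4]. We call $K$ the *budget* of the search.

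**Definition 2 (Local optimum).** A fitting DAG $D$ with $\tau(D)\le K$ is a *local optimum for budget $K$* if no $E\equiv D$ with $\tau(E)\le K$ has an edge whose deletion preserves the fit.

### 3.2 THE T-DIBS STATE SPACE

A *state* is a pair $(S,T)$, with $S$ a symmetric binary matrix and $T:V\to\{1,\dots,K\}$. Its graph has the edge $u\to v$ when $S_{uv}=1$ and $T(u)<T(v)$. This is the factorization $S\odot(TUT')$ used by t-DiBS. A *walk* is a sequence of states in which each step changes the type of at most one variable. It may change $S$ arbitrarily.

These notions describe the large-sample score. For Gaussian data faithful to $G$, the BIC score of a graph that does not fit falls behind by order $n$. Among fitting graphs, each additional edge costs $\frac12\log n$, up to terms bounded in probability. The priors on $(S,T)$ and the metadata likelihood do not grow with $n$.

## 4 METHOD

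### 4.1 EXCHANGING TYPES

Reversing a covered edge can push all descendants of its tail down by one type. We use only reversals that avoid this. Call an edge $s\to q$ *exchangeable* if it is covered and every other child of $s$ is a descendant of $q$.

**Lemma 1 (Exchange).** *If $s\to q$ is exchangeable and $T$ is a typing, then exchanging $T(s)$ and $T(q)$ gives a typing of the graph with this edge reversed.*

**Lemma 2 (Last sink).** *Let $D=G^\prec$, and let $s$ be the last sink of $G$ in $\prec$. If $s$ has no child in $D$, then $\mathrm{pa}_D(s)=\mathrm{pa}_G(s)$. Otherwise $s$ has a parent in $G$, and the edge from $s$ to its first child in $D$ is exchangeable.*

The choice of this edge follows the backward construction of Chickering and Meek [2015]. What we add is that the edge is exchangeable.

### 4.2 TYPED DESCENT

Algorithm 1 keeps a set $U$ of unfinished variables within the original $h$ types. All other variables already have their true parents. The algorithm uses $G$, since its purpose is to exhibit a route.

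**Algorithm 1 (Typed descent).** Set $D=H$, $U=V$ and $T=\mathrm{dep}_H$. Let $\prec$ be a topological ordering of $H$. While $U\ne\emptyset$:

1. Delete, one at a time, the edges of $D[U]$ that are not in $G[U]^\prec$.
2. Let $s$ be the last sink of $G[U]$ in $\prec$.
3. If $s$ has no child in $D[U]$, remove $s$ from $U$.
4. Otherwise let $q$ be its first child in $D[U]$. Reverse $s\to q$, move $q$ to just before $s$ in $\prec$, and exchange $T(s)$ and $T(q)$.

## 5 THEORETICAL RESULTS

Complete proofs are in the supplementary material.

### 5.1 MEEK'S CONJECTURE FOR T-DAGS

An arbitrary Chickering sequence obeys only an exponential bound.

**Proposition 1 (Arbitrary sequences).** *Every graph in a Chickering sequence starting from $h$ types has $\tau\le2^h-1$. This value can be attained even when the sequence ends at the empty graph.*

A well-chosen sequence does much better.

**Theorem 1 (Spare types suffice).** *Let $G\le H$, with $\tau(G)\le k$, $\tau(H)\le h$ and $h,k\ge2$. There is a Chickering sequence from $H$ to $G$ that reverses no edge twice and in which every graph satisfies*
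$$\tau\le h+k-2 .$$

*Proof sketch.* A directed path in Algorithm 1 has a part in $U$ followed by a part in $G$.

- The first part has at most $h$ vertices, by Lemmas 1 and 2.
- The two parts share a vertex, which saves one type.
- A second type is saved in the first part if the shared vertex is a source of $G$, and in the second part otherwise.

The bound is sharp even for greedy equivalence search, which may represent each class by its most economical member.

**Theorem 2 (Spare types are necessary).** *Let $k\ge3$ and $h\ge\max(k+1,5)$. There are $G\le H$ with $\tau(G)=k$ and $\tau(H)\le h$, where $G$ has in-degree at most two, for which the following holds. Consider any sequence from $H$ to $G$ in which each step deletes an edge or passes to an equivalent DAG. It visits a MEC all of whose members have $\tau\ge h+k-2$.*

In particular, two graphs $G\le H$ with $K\ge5$ types can require $2K-3$ types in between, and never require more than $2K-2$. Theorem 1 also gives a certificate that requires only an upper bound on $\tau(G)$.

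**Corollary 1 (Unused types certify optimality).** *Let $\tau(G)\le k$ with $k\ge2$. If $D$ is a local optimum for budget $K$ and $K-\tau(D)\ge k-2$, then $D\equiv G$. For every $k\ge4$, this fails if $k-2$ is replaced by $k-4$.*

### 5.2 IDENTIFIABILITY WITH LATENT TYPES

Within an equivalence class there is no overhead.

**Theorem 3 (Equivalent t-DAGs).** *If $G\equiv H$, there is a sequence of covered edge reversals from $H$ to $G$ in which every graph has $\tau\le\max(\tau(G),\tau(H))$. It reverses each edge on which they differ once, and no other edge.*

Consequently, we can decide exactly what is identified by the MEC and the number of types, without metadata.

**Corollary 2 (Identifiability from the number of types).**

1. *A t-DAG with $k$ types is the only one in its MEC if and only if, for every covered edge $u\to v$, some directed path with $k$ vertices contains $u$ but not $v$.*
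2. *Given a DAG and required directions for some of its edges, the least $\tau$ among equivalent DAGs with those directions is computable in polynomial time. Hence so is the set of edges that all members with $k$ types orient alike.*

### 5.3 WALKS IN THE T-DIBS STATE SPACE

Retyping a variable can reverse many edges at once. This changes the answer by at most a constant.

**Theorem 4 (Fitting starts).**

1. *Under the hypotheses of Theorem 1, let $K\ge h+k-1$. From any state with graph $H$, there is a walk to a state with graph $G$ that changes one type or one skeleton pair at a time. Up to repetitions, its graphs form a Chickering sequence.*
2. *Let $k\ge4$ and $h\ge\max(k,5)$. There are $G\le H$ with $\tau(G)=k$ and $\tau(H)=h$ for which the following holds. Any walk from $H$ to the MEC of $G$ through fitting graphs with no more edges than $H$ requires $K\ge h+k-4$.*

Finally, the start must fit. Define the *misfit* of a DAG $D$ for a distribution $P$ as the minimum of $\mathrm{KL}(P\Vert Q)$ over all $Q$ Markov to $D$.

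**Theorem 5 (Starts that do not fit).** *For every even $d\ge8$, there are $\delta>0$, a Gaussian $P$ faithful to a two-type DAG $G$ on $d$ variables, and a two-type DAG $H$ of misfit below $\delta$, for which the following holds. If $K\le d/2-2$, every walk from $H$ to a fitting graph visits a graph of misfit above $2\delta$.*

Here $H$ has every edge of $G$ reversed. A log-likelihood barrier of order $n$ separates it from the truth, however the skeleton is refitted along the way.

## 6 RELATED WORK

**Typed causal discovery.** Brouillard et al. [2022] study identification with known types. Brouillard et al. [2026] introduce latent types and prove an asymptotic identifiability result for random graphs with metadata. Neither work studies reachability. Ordered partitions also serve as the state space of partition MCMC [Kuipers and Moffa, 2017], where the number of parts is free.

**Transformations and greedy search.** Theorems 3 and 1 strengthen the theorems of Chickering [1995, 2002], which place no bound on the depth of intermediate graphs. The consistency results of Solus et al. [2021] and Lam et al. [2022] build on the unrestricted theorem. The closest work is Chickering and Meek [2015], who restrict deletions using hereditary properties that are invariant under Markov equivalence. They point out that the length of the longest path is not invariant, so their result does not cover types. Chickering [2020] and Zhou and Chang [2023] study search under degree restrictions.

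**Elimination orderings.** Proposition 1 uses the classical vertex ranking of a path [see Bodlaender et al., 1998]. Without v-structures or required directions, the minimization in Corollary 2 is that of elimination-tree height over perfect orderings of a chordal graph [Jess and Kees, 1982, Liu, 1989]. Our extension combines the sink removal of Dor and Tarsi [1992] with a rule similar to that of Lawler [1973].

**Optimization landscapes.** Corollary 1 is analogous to the optimality of rank-deficient local minima in low-rank semidefinite optimization [Journée et al., 2010]. Theorem 5 uses nearly unfaithful distributions, whose effect on constraint-based methods is studied by Uhler et al. [2013].

## 7 DISCUSSION

The number of types is both an assumption about the system and a resource for the search. Setting it to its true value can create spurious optima as soon as that value is three. From a fitting graph, $k-2$ spare types restore a route to the truth.

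These results concern the discrete large-sample landscape. They do not show that a particular greedy rule, or the continuous dynamics of t-DiBS, finds the route. We also leave small gaps: Corollary 1 is sharp up to one type, Theorem 4 is sharp up to three, and Theorem 2 does not cover $h\le k$.

# SUPPLEMENTARY MATERIAL

## A UPPER BOUNDS

### A.1 PROOF OF LEMMA 1

Both new values are at least the old $T(s)$, so the edges from the common parents still increase the type. So does $q\to s$. The other edges leaving $q$ remain valid because its type decreases. Any other child $r$ of $s$ is a descendant of $q$, so $T(r)$ exceeds the old $T(q)$, which is the new $T(s)$. □

### A.2 PROOF OF LEMMA 2

Let $M$ be the moral graph of $G$. All sinks of $G$ come at or before $s$, so $M_v=M$ in (F4) for every $v\succeq s$. The neighbors of $s$ in $M$ are its parents in $G$, and they form a clique.

If they all precede $s$, then (F4) shows that $s$ has no child in $D$ and that $\mathrm{pa}_D(s)=\mathrm{pa}_G(s)$.

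Otherwise, the neighbors after $s$ lie in one connected component $C$ of $M[\{w:w\succ s\}]$. Let $q$ be the first vertex of $C$. Let $N$ be the set of vertices outside $C$ with a neighbor in $C$. Then $s\in N$, and the other vertices of $N$ precede $s$. We apply (F4) four times.

- We have $\mathrm{pa}_D(q)=N$. Indeed, a path to $q$ with interior after $q$ has its interior in $C$, and every vertex of $N$ has such a path.
- We have $\mathrm{pa}_D(s)=N\setminus\{s\}$. A path to $s$ with interior after $s$ has its interior in $C$, and every vertex of $N\setminus\{s\}$ has such a path. If the interior is empty, the path starts at an earlier neighbor of $s$. That vertex is in $N$ because the neighbors of $s$ form a clique.
- Every child of $s$ is in $C$, since the corresponding path from $s$ continues only through vertices after $s$. Hence $q$ is the first child.
- Every $v\in C\setminus\{q\}$ has a parent in $C$. To find one, follow a path in $C$ from $v$ toward $q$ and stop at the first vertex that precedes $v$.

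The first two points show that $s\to q$ is covered. The last two show, by induction along $\prec$, that every other child of $s$ is a descendant of $q$. □

### A.3 PROOF OF THEOREM 1

**Step 1: Invariants.** Algorithm 1 maintains the following properties.

1. $U$ is ancestral in both $G$ and $D$, and $\mathrm{pa}_D(v)=\mathrm{pa}_G(v)$ for $v\notin U$.
2. $G[U]\le D[U]$, and $\prec$ is a topological ordering of $D[U]$.
3. $T$ is a typing of $D[U]$ with $h$ types.

Line 1 preserves them by (F3), and leaves $D[U]=G[U]^\prec$. Line 3 removes a common sink of $G[U]$ and $D[U]$, which has its true parents by Lemma 2. Removing a sink does not change d-separations among the remaining vertices.

In line 4, the edge is exchangeable in $D[U]$ by Lemma 2. It is covered in $D$ as well, because $U$ is ancestral. The new ordering is topological because the new parents of $q$ are the old parents of $s$. Lemma 1 gives property 3.

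**Step 2: Termination.** In line 4, $q$ comes after $s$, so it is not a sink of $G[U]$. Thus $s$ remains the last sink, and one fewer vertex follows it. Eventually $s$ leaves $U$. The algorithm therefore ends with $U=\emptyset$ and $D=G$, having produced a Chickering sequence. A reversed edge points into $s$, and it is never reversed again, either before or after $s$ leaves $U$.

**Step 3: Sources.** Suppose that $p\in U$ is a source of $G$ with a child $w\notin U$. When $w$ left $U$, the edge $p\to w$ was in $D[U]$, so $T(p)\le h-1$. A type increases only when its vertex plays the role of $s$ in line 4. By Lemma 2, this never happens to a source of $G$. Hence $T(p)\le h-1$ from then on.

**Step 4: Counting.** Consider a directed path in $D$ at any time. If it lies in $U$, it has at most $h$ vertices. If it avoids $U$, it has at most $k$.

Otherwise it consists of a path in $U$ ending at some $p$, followed by $\ell\ge1$ vertices outside $U$. Together with $p$, these form a directed path in $G$. The whole path has at most $T(p)+\ell$ vertices. If $p$ has a parent in $G$, then $\ell\le k-2$ and $T(p)\le h$. If not, then $\ell\le k-1$ and $T(p)\le h-1$. □

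### A.4 PROOF OF PROPOSITION 1

Let $D$ occur in a sequence starting from $H$, so that $D\le H$. Fix a typing of $H$ with $h$ types. Two vertices of the same type are d-separated by the set of all vertices of smaller type, in $H$ and hence in $D$. On a directed path of $D$, there is thus a vertex of smaller type between any two of equal type. The smallest type on the path occurs once and splits it into two paths with at most $h-1$ types. Induction gives at most $2^h-1$ vertices.

For equality, let $D$ be the path $1\to\cdots\to2^h-1$. Give $i$ the type $h-\nu$, where $2^\nu$ is the largest power of two dividing $i$, and order the vertices by type. By (F4), vertices of equal type are nonadjacent in $H=D^\prec$, so $\tau(H)\le h$. Take a Chickering sequence from $H$ to $D$, then delete all edges. □

### A.5 PROOF OF COROLLARY 1, FIRST ASSERTION

If $\tau(D)=1$, both $D$ and $G$ are empty. Otherwise Theorem 1 gives a sequence from $D$ to $G$ within the budget. Its first deletion would contradict local optimality. It therefore contains only reversals, and $D\equiv G$. □

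### A.6 PROOF OF THEOREM 4, PART 1

First set to zero the entries of $S$ between variables of equal type. This does not change the graph. From then on, keep $S$ equal to the skeleton, so that a deletion changes one pair.

Any typing of $D$ can be turned into $\mathrm{dep}_D$ by lowering the variables one at a time in topological order. Each intermediate map is a typing of $D$. We can therefore move between any two typings of $D$ within the budget.

It remains to realize the reversal of a covered edge $u\to v$, taking $D$ to $D'$, where both graphs have $\tau\le h+k-2$. Form $D^+$ from $D$ by adding a vertex $u'$. Its parents are $\mathrm{pa}_D(u)\cup\{v\}$, and its children are the children of $u$ other than $v$. No such child is an ancestor of $v$, because $u\to v$ is covered. So $D^+$ is acyclic. Also $D^+-u'=D$, and $D^+-u$ is $D'$ with $u$ renamed.

A directed path containing both $u$ and $u'$ contains $u\to v\to u'$. Dropping $u$ from it leaves a path of $D^+-u$. Hence $\tau(D^+)\le h+k-1$. Type $D$ by $\mathrm{dep}_{D^+}$, then change the type of $u$ to $\mathrm{dep}_{D^+}(u')$. The resulting state has graph $D'$. □

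## B LOWER BOUNDS

### B.1 PROOF OF THEOREM 2

**Step 1: Construction.** Let $m=\max(k-3,1)$ and $j=h-m-3\ge1$. The graph $G$ has the edges
$$e_0\to e_1\leftarrow b,\qquad e_1\to\cdots\to e_m,\qquad e_m\to z_l\leftarrow q\quad(1\le l\le j),$$
$$q\to c\leftarrow a,\qquad c\to w_1\to\cdots\to w_{k-2}.$$
Its in-degree is at most two, and $\tau(G)=k$. Let $H=G^\prec$ for the ordering
$$a,\ b,\ e_0,\ z_1,\dots,z_j,\ c,\ e_1,\dots,e_m,\ q,\ w_1,\dots,w_{k-2}.$$
By (F4), $H$ has the following properties.

- The vertices $a,b,e_0$ are sources, and each $w_i$ has its true parent only.
- The vertex $a$ has no child before $c$, so the empty set d-separates it from each $z_l$.
- The edges $a\to q$ and $e_m\to q$ are present.
- With $e_{m+1}:=q$, the vertices $e_{i-1}$ and $e_{i+1}$ are nonadjacent for $1\le i\le m$. Indeed, all moral neighbors of $e_{i-1}$ precede $e_{i+1}$.

The vertices up to $q$ have depth at most $j+m+3=h$ in $H$. Since $\mathrm{dep}_H(c)\le j+2$, the $w_i$ have depth at most $j+k\le h$. Thus $\tau(H)\le h$.

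**Step 2: Intermediate graphs.** Every graph $E$ in the sequence, or equivalent to one in it, satisfies $G\le E\le H$. This has five consequences.

- **(a)** $E$ contains $e_0\to e_1\to\cdots\to e_m$. By (F2), the v-structure at $e_1$ is kept, and the subsequent unshielded triples are not v-structures.
- **(b)** If $e_m$ and $q$ are adjacent, then $e_m\to q$. Apply (F2) to $E\le H$ and the triple $e_{m-1},e_m,q$.
- **(c)** If $q\to c$, then $E$ contains $c\to w_1\to\cdots\to w_{k-2}$, again by (F2).
- **(d)** A vertex adjacent to both $a$ and $z_l$ is a child of both, since the empty set d-separates them.
- **(e)** Each $z_l$ is an ancestor or a descendant of each of $e_0,\dots,e_m$. Otherwise some $\mathrm{pa}_E(e_i)$ d-separates $e_i$ from $z_l$. By (a), this set does not block the directed path between them in $G$.

Call $E$ *deep* if $\{q,z_1,\dots,z_j\}$ is a clique, $e_m$ is adjacent to $q$, the edge $q\to c$ is present, and every $z_l$ is an ancestor of $c$. In that case, (a), (b) and (e) show that the $h$ vertices
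$$e_0,\dots,e_m,\ z_1,\dots,z_j,\ q,\ c$$
are totally ordered by ancestry, with $c$ last. Then $\mathrm{dep}_E(c)\ge h$, and (c) gives $\tau(E)\ge h+k-2$.

**Step 3: The critical deletion.** The vertices $a$ and $q$ are adjacent in $H$ but not in $G$. Let the step that deletes this adjacency take $D$ to $D'$.

By (d), every $E\equiv D$ has $z_l\to q$ for all $l$. Any set that d-separates two of the $z_l$ must contain $q$, so they are pairwise adjacent by (F1). Also $e_m$ is adjacent to $q$, since otherwise (F2) would force $q\to z_1$. These adjacencies persist in $D'$.

If every $E\equiv D$ contains $q\to c$, then every such $E$ is deep, and we are done.

Otherwise some $E\equiv D$ contains $c\to q$. Then $q$ is a parent of neither $c$ nor $z_l$ in $E$, although every set that d-separates them contains $q$. By (F1), $c$ is adjacent to every $z_l$, in $D$ and hence in $D'$. Now let $E'\equiv D'$. By (F2) it contains $q\to c\leftarrow a$, and by (d) it contains $z_l\to c$ for all $l$. So every $E'\equiv D'$ is deep. □

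### B.2 PROOF OF THEOREM 4, PART 2, AND OF COROLLARY 1, SECOND ASSERTION

**Step 1: Construction.** Let $m=h-3\ge2$. The graph $G$ has two *hubs* $q_1,q_2$ and the edges
$$q_1\to z_i\leftarrow q_2,\qquad z_i\to y\quad(1\le i\le m),\qquad y\to w_1\to\cdots\to w_{k-3}.$$
Let $H=G^\prec$ for the ordering $y,z_1,\dots,z_m,q_1,q_2,w_1,\dots,w_{k-3}$. By (F4), its skeleton is that of $G$ together with $q_1q_2$ and all pairs $z_iz_l$. We have $\tau(G)=k$ and $\tau(H)=h$. By (F1) and (F2), every fitting DAG has the following properties.

- **(a)** If $z_i,z_l$ are nonadjacent, one of them has both hubs as parents and $y$ as a child. Indeed, the separating parent set contains both hubs and excludes $y$.
- **(b)** If the hubs are nonadjacent, both are parents of every $z_i$.
- **(c)** If a hub is a parent of some $z_i$ and is not adjacent to $y$, then every $z_i$ is a parent of $y$. Indeed, the separating parent set contains all the $z_i$, so it is $\mathrm{pa}(y)$.
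- **(d)** If the skeleton is that of $H$ and some $z_i$ is a parent of $y$, then $y\to w_1\to\cdots\to w_{k-3}$.

**Step 2: Walks.** Call a graph *inverted* if every $z_i$ is a parent of both hubs. The graph $H$ is inverted, and no graph equivalent to $G$ is. Consider a step of the walk from an inverted $D$ with typing $T$ to a non-inverted $D'$ with typing $T'$. By (a), (b) and the bound on edges, $D$ has the skeleton of $H$. In $D'$, some hub $q$ is a parent of some $z_i$, and the retyped variable $x$ is one of these two.

We claim that every $z_i$ is a parent of $y$ in $D'$. Suppose not. By (c), $q$ is adjacent to $y$. The bound on edges then forces $D'$ to lack $q_1q_2$ or some $z_iz_l$. The first is excluded by (b), since some hub and some $z_i$ have kept their types. So by (a), some $z_l$ comes after both hubs and before $y$. Necessarily $x=z_l$. All other $z_i$ still precede the hubs, so they all precede $y$, a contradiction.

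The $m+1$ vertices $q,z_1,\dots,z_m$ have distinct types under $T'$. Indeed, $q$ is adjacent to every $z_i$, and the $z_i$ other than $x$ were pairwise adjacent in $D$. If $x$ is one of the $z_i$, it now follows $q$, which follows the others. All these vertices precede $y$, so
$$T(y)=T'(y)\ge m+2=h-1.$$
Any $z_i\ne x$ is also a parent of $y$ in $D$. By (d), $K\ge T(y)+k-3\ge h+k-4$.

**Step 3: Local optimality.** Suppose that $E\equiv H$ still fits after one deletion. The deleted edge is $q_1q_2$ or some $z_iz_l$. By (a) or (b), each hub is a parent of some $z_i$. By (c), every $z_i$ is a parent of $y$. In $E$, the hubs and the $z_i$ thus form a clique of $h-1$ ancestors of $y$. By (d), $\tau(E)\ge h+k-3$. Therefore $H$ is a local optimum for budget $h+k-4$, although $H\not\equiv G$. □

### B.3 PROOF OF THEOREM 5

**Step 1: A reversible distribution.** Let $V=A\cup B$ with $|A|=|B|=m=d/2$. Let $G$ have all edges from $A$ to $B$, and let $H$ have all edges from $B$ to $A$. For $O\in SO(m)$, let $P_0$ be the centered Gaussian with covariance
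$$\begin{pmatrix}I&O^\top/2\\ O/2&I\end{pmatrix}.$$
Each side has conditional covariance $\frac34I$ given the other. Thus $P_0$ is Markov to both $G$ and $H$. We choose $O$ so that $x$ and $y$ are dependent given $Z\subseteq V\setminus\{x,y\}$ in both of these cases:

1. $x$ and $y$ are on opposite sides;
2. $x$ and $y$ are on the same side, and $Z$ contains some but not all of the other side.

Each conditional covariance is real analytic on the connected manifold $SO(m)$. It suffices to show that none vanishes identically, since almost every $O$ then works. In case 1, take a signed permutation matrix pairing $x$ with $y$. In case 2, pick $u\in Z$ and $v\notin Z$ on the other side. Couple $\{x,y\}$ to $\{u,v\}$ by a rotation of angle $\pi/4$, and pair off the remaining coordinates. Change the sign of a row if needed to get determinant one. The conditional covariance is then $\pm1/8$.

**Step 2: Perturbation.** For $T:V\to\{1,\dots,m-2\}$, let $\Delta_P(T)$ be the misfit of the graph with all edges allowed by $T$. With $\mathsf h$ denoting differential entropy,
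$$\Delta_P(T)=\sum_v \mathsf h\big(X_v\mid X_{\{u:T(u)<T(v)\}}\big)-\mathsf h(X).$$
This is continuous in the covariance, and it is a lower bound on the misfit of every graph with typing $T$. Call $T$ *exact* if $\Delta_{P_0}(T)=0$. Let $3\delta$ be the least value of $\Delta_{P_0}$ on the finite, nonempty set of other maps.

Almost all linear Gaussian parameters for $G$ are faithful [Spirtes et al., 2000, Theorem 3.2]. We can therefore choose a faithful $P$ with $|\Delta_P(T)-\Delta_{P_0}(T)|<\delta$ for every $T$. Then $H$ has misfit below $\delta$, and every state of misfit at most $2\delta$ has an exact typing.

**Step 3: An invariant.** In an exact typing, variables of equal type are independent under $P_0$ given the earlier types. By Step 1, no type meets both sides. Moreover, a type containing two variables of one side lies entirely before or entirely after the other side.

Call a typing *backward* if some type containing two variables of $A$ lies after all of $B$. Every typing of $H$ within the budget is backward, since $K<m$. No fitting graph has a backward typing, since the two variables of $A$ would be d-separated by a set containing their common children in $G$.

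It remains to show that a step between exact typings preserves backwardness. Let $T$ be exact and backward. Some type contains two variables of $B$. It cannot lie after all of $A$, so it lies before all of $A$. It follows that *every* type containing two variables of $A$ lies after all of $B$.

Suppose that retyping $x$ gives an exact $T'$. Since $m-1>K$, two variables of $A\setminus\{x\}$ share a type. Under $T'$ they still share it, and they still follow the nonempty set $B\setminus\{x\}$. By exactness they follow all of $B$, so $T'$ is backward. A walk from $H$ to a fitting graph must therefore leave the exact typings. □

## C EQUIVALENT T-DAGS

For weights $\omega:V\to\mathbb Z_{\ge0}$, define
$$\tau_\omega(D)=\max_v\big(\mathrm{dep}_D(v)+\omega(v)\big),$$
with value $0$ when $V$ is empty. If $s$ is a sink of $D$, then
$$\tau_\omega(D)=\max\big(1+\omega(s),\ \tau_{\omega'}(D-s)\big).\tag{1}$$
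Here $\omega'(p)=\max(\omega(p),\omega(s)+1)$ for the neighbors $p$ of $s$, and $\omega'=\omega$ elsewhere.

Call $s$ *removable* if it is not an endpoint of a v-structure and every unshielded triple with middle vertex $s$ is a v-structure. This depends only on the MEC, and every sink is removable.

**Lemma 3.** *Let $s$ be removable in $D$, with $\omega(s)\le\omega(s')$ for every sink $s'$ of $D$. The edges leaving $s$ can be reversed one at a time, each being covered when it is reversed, so that $\tau_\omega$ never exceeds $\tau_\omega(D)$.*

*Proof.* Let $q$ be the first child of $s$ in a topological ordering of the current graph. A parent $p\ne s$ of $q$ is adjacent to $s$, by removability. It precedes $q$, so it is a parent of $s$. Also by removability, every neighbor $x\ne q$ of $s$ is adjacent to $q$. If $x$ is a parent of $s$, then $x\to q$ by acyclicity. If it is a child, then $q\to x$ by the choice of $q$. Hence $s\to q$ is exchangeable.

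Start from $T=\mathrm{dep}_D$ and apply Lemma 1 until $s$ is a sink. Throughout, $T(v)\le\mathrm{dep}_D(v)$ for $v\ne s$. After $s$ passes $q$, we have $T(s)=\mathrm{dep}_D(q)\le\mathrm{dep}_D(s')$ for a sink $s'$ reachable from $q$ in $D$. Thus $T(v)+\omega(v)\le\tau_\omega(D)$ for all $v$, and $T$ bounds the current depths. □

### C.1 PROOF OF THEOREM 3

We prove the statement for every $\tau_\omega$, by induction on $|V|$. Among the vertices that are sinks of $G$ or of $H$, choose $s$ of least weight. Sequences of covered reversals can be read backward, so we may assume that $s$ is a sink of $G$.

Lemma 3 turns $H$ into a graph $H_1$ in which $s$ is a sink, within $\tau_\omega(H)$. It reverses exactly those edges at $s$ on which $G$ and $H$ differ. Apply the induction hypothesis to $H_1-s\equiv G-s$ with weights $\omega'$, and reattach $s$ as a sink throughout. Covered edges remain covered, and (1) gives the bound. □

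### C.2 PROOF OF COROLLARY 2

**Part 1.** Let $\tau(D)\le k$. By Theorem 3, $D$ is the only such graph in its MEC if and only if every covered reversal gives $\tau>k$. Let $D'$ result from reversing a covered edge $u\to v$.

If a directed path of $D$ with $k$ vertices contains $u$ but not $v$, inserting $v$ just before $u$ gives a path of $D'$ with $k+1$ vertices. Conversely, a directed path of $D'$ with $k+1$ vertices must use $v\to u$. Dropping $v$ gives a path of $D$ with $k$ vertices that contains $u$ but not $v$.

**Part 2.** We minimize $\tau_\omega$ recursively, starting from $\omega=0$. Call a vertex *eligible* if it is removable and no required edge leaves it. Every sink of a feasible DAG is eligible. If vertices remain and none is eligible, the instance is therefore infeasible.

Otherwise choose an eligible $s$ of least weight. If the instance is feasible, apply Lemma 3 to an optimal DAG. This makes $s$ a sink without increasing $\tau_\omega$ or reversing a required edge. Conversely, attach $s$ as a sink to any DAG equivalent to $D-s$. By removability, the result has the skeleton and v-structures of $D$, and it satisfies the requirements at $s$.

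By (1), the problem reduces to $D-s$ with weights $\omega'$ and the remaining requirements. There are $d$ rounds, and eligibility is checked by inspecting triples. To decide whether the bound $k$ orients an edge, run this procedure once with each of its two directions required. □
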